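# Identification under Self-Censoring with Lipschitz Memory in Continuous Time

Claude

*Autonomous unpublished manuscript*

**Abstract:** Luo and Geng identified self-censoring models for binary outcomes from baseline and follow-up measurements. We study an outcome process measured at baseline and at random visits that do not affect it. The visit intensity is unknown, positive and bounded, and may depend simultaneously on the current outcome, the recorded history and the unrecorded past. Suppose its logarithm is Lipschitz in the path up to the present, and the paths are Lipschitz with a constant having all exponential moments. We prove that the law of the outcome process is then identifiable, without a shadow variable, completeness or a Markov assumption. This fails for paths that are Hölder continuous of every order below one. A second theorem treats intensities that are bounded below, right-continuous, and react only gradually to the time and value of the latest record. It covers finite-state outcomes with bounded switching rates and diffusions with bounded coefficients when the past acts through integrals, and all càdlàg outcomes when the unrecorded past has no effect. In the last case, further regularity makes the inverse problem Hölder stable. With memory, the minimax error for a mean decays at best doubly logarithmically.

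*Key words and phrases:* Informative visit times, Missing not at random, Nonparametric identification, Self-censoring

## 1. Introduction

Luo and Geng (2025) study missing data graphs in which an outcome causes its own missingness. Such graphs are not nonparametrically identified (Nabi et al., 2020, 2025). For binary outcomes, Luo and Geng nevertheless obtain identification from testable association conditions, extending Ma et al. (2003). When one missingness indicator also affects another, they recover the full law with the help of a baseline or follow-up measurement. They leave continuous outcomes and more general settings open.

Related results restrict what may cause missingness and then invert a conditional expectation. Li et al. (2023) exclude dependence on the other outcomes and assume completeness, which in general cannot be tested (Canay et al., 2013). Tikka and Karvanen (2024) allow colluders under rank conditions but exclude self-censoring. Wang et al. (2026) compare self-censoring graphs for two outcomes. Díaz (2026) treats longitudinal interventions under shadow-variable exclusions and range conditions.

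In continuous time, the usual assumptions are visiting at random (Lin et al., 2004), a multistate Markov model (Lange et al., 2015), or shared random effects (Weaver et al., 2023). The models closest to ours are those of Smith et al. (2024) and Yiu and Su (2025). They let the visit intensity depend on the current outcome through a function fixed for sensitivity analysis, and they exclude dependence on unrecorded past outcomes.

In this paper, the current outcome, the unrecorded past and earlier visits may all act together through an unknown function. This is the continuous-time counterpart of a graph with self-censoring, colluders and effects between missingness indicators. We show that a baseline measurement, temporal order and Lipschitz regularity can replace the usual exclusion and completeness conditions. We first treat outcomes that may jump or diffuse, restricting the immediate effect of the latest record. We then remove that restriction for Lipschitz paths. Finally, we give counterexamples and study stability. Complete proofs are in the supplementary material that follows the references.

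## 2. Identification in Self-Censoring Models with Memory

Let $L=(L_t)_{0\le t\le1}$ be the complete outcome process, the analogue of $L^{(1)}$ in Luo and Geng (2025). It takes values in $\mathbb R^d$. Its paths are càdlàg, that is, right-continuous with left limits, and do not jump at time 1. Everyone is measured at time 0, and $L_t$ is recorded later only if a visit occurs at $t$.

A history is a list $h=((t_0,l_0),\dots,(t_k,l_k))$ of times $0=t_0<\dots<t_k$ and recorded values. We write $h\oplus(t,l)$ for $h$ with one more record, and $H_t$ for the history up to time $t$. The *observed law* is the law of $H_1$, the *target law* is the law of $L$, and the *full law* is their joint law. A quantity is identifiable in a class if any two members with the same observed law agree on it. The constants in our assumptions need not be known or shared by the two members.

We describe the memory of the mechanism by one of four distances between paths:
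$$
\rho^0_t=0,\qquad \rho^c_t(x,x')=\sup_{u\le t}\Big|\int_0^u(x_v-x'_v)\,dv\Big|,
$$
$$
\rho^1_t(x,x')=\int_0^t|x_v-x'_v|\,dv,\qquad \rho^\infty_t(x,x')=\sup_{v\le t}|x_v-x'_v|.
$$

**Assumption 1.** Given the whole path $L$ and the history $h$ so far, the next visit has hazard $\lambda(t,L_t,L\mid h)$ at $t\ge t_k$. The function $\lambda$ is measurable, $0<\lambda\le B$, and for one of the four distances $\rho$,
$$
|\log\lambda(t,l,x\mid h)-\log\lambda(t,l,x'\mid h)|\le M\rho_t(x,x') \tag{2.1}
$$
for all values of the arguments.

Condition (2.1) rules out dependence on future outcomes. With $\rho^0$, visits depend only on the current value and the record. The distance $\rho^c$ also allows cumulative exposure and moving averages. The distance $\rho^1$ allows nonlinear summaries such as the time spent in each of finitely many states, and $\rho^\infty$ allows lagged values and running maxima. The analyst need not know which summaries matter.

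For $\tau=(t_1,\dots,t_k)$, let $L^\tau$ be the path obtained from $L_{t_0},\dots,L_{t_k}$ by carrying the last observation forward.

**Assumption 2.** For every $c>0$,
$$
\sup E\exp\{c\,\rho_t(L,L^\tau)/\varepsilon\}<\infty, \tag{2.2}
$$
where the supremum is over $\varepsilon>0$ and all $0=t_0<\dots<t_k\le t\le1$ whose successive gaps, including $t-t_k$, are at most $\varepsilon$.

Thus $m$ evenly spread measurements recover what the mechanism remembers with error of order $1/m$. Call a variable $V$ *light-tailed* if $Ee^{c|V|}<\infty$ for every $c$.

**Lemma 1.** *Assumption 2 holds in each of the following cases:*

*(i) $\rho=\rho^0$ and $L$ is arbitrary;*

*(ii) $\rho=\rho^1$ and the total variation of $L$ is light-tailed;*

*(iii) $\rho=\rho^c$ and $L$ is the sum of a process as in (ii) and a continuous martingale whose quadratic variation is bounded by a constant;*

*(iv) $\rho=\rho^\infty$ and $L$ has a light-tailed Lipschitz constant.*

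Case (ii) includes binary and other finite-state processes with bounded switching intensities, whether or not they are Markov. Case (iii) includes diffusions with bounded coefficients. Case (iv) includes Gaussian processes with continuously differentiable paths.

### 2.1 Identification without Immediate Effect of the Latest Record

When the outcome can jump, even a very recent measurement need not be close to its current value. We handle this with a condition on the latest record.

**Assumption 3.** We have $\lambda\ge1/B$, the map $t\mapsto\lambda(t,x_t,x\mid h)$ is right-continuous for all $x$ and $h$, and
$$
|\log\lambda(t,l,x\mid h\oplus(s,l'))-\log\lambda(t,l,x\mid h\oplus(t,l))|\le M(t-s) \tag{2.3}
$$
whenever $t_k<s<t$.

The intensity may still jump at every visit, by an amount depending on the outcome. This is the structure $R_1\to R_2\leftarrow L_2^{(1)}$ of Luo and Geng (2025). Condition (2.3) requires the exact time and the recorded value of the latest visit to take effect gradually. For example, it allows
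$$
\log\lambda=f\Big(t,\ L_t,\ \int_0^tL_v\,dv,\ \text{number of visits},\ \text{time since the last visit}\Big),
$$
where $f$ is unknown, bounded, continuous, and uniformly Lipschitz in its third and fifth arguments.

**Theorem 1.** *The target law is identifiable under Assumptions 1–3. Within the subclass $\rho=\rho^0$, the full law is identifiable for every càdlàg outcome process.*

Theorem 1 imposes no rank or completeness condition. Its second statement gives a continuous-time answer to the question of continuous outcomes. Its first statement also lets unrecorded past values affect missingness, jointly with self-censoring and earlier visits.

The proof considers subjects whose visits form a fine grid. Their paths are selected by a product of many unknown intensities. Condition (2.3) matches each factor with an observable quantity: the rate of an immediate return, after a history with one visit deleted. Dividing by these rates need not remove the selection bias, even as the grid becomes dense. However, it leaves a weight that is adapted to the outcome and Lipschitz in time, in an $L^4$ sense. A likelihood ratio between two target laws is a martingale, and a martingale with this regularity is constant.

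The last step is a form of the uniqueness of multiplicative decompositions (Itô and Watanabe, 1965). Limits over fine partitions are also used for causal identification by Ying (2025), who studies continuously observed processes.

### 2.2 Identification with Immediate Effect of the Latest Record

For Lipschitz paths, Assumption 3 can be dropped. We absorb the current value into the path argument and write $\lambda(t,x\mid h)$.

**Theorem 2.** *The target law is identifiable in the class of models in which $L$ has a light-tailed Lipschitz constant, $0<\lambda\le B$, and*
$$
|\log\lambda(t,x\mid h)-\log\lambda(t,x'\mid h)|\le M\sup_{v\le t}|x_v-x'_v|.
$$

Here the dependence on time and on the recorded history need only be measurable, and the intensity may approach zero just after a visit. No past or present outcome is excluded as a cause of missingness. For such paths, the class contains every visiting-at-random mechanism with a positive bounded intensity, together with all its bounded Lipschitz tilts by the path so far.

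With memory, the mechanism itself need not be identifiable. Let $L$ be a uniform random sign $\zeta$ times a tent function supported on $[0,1/2]$. Give subjects with no visit in $(0,1/2)$ the first-visit hazard $2+\zeta$ on $[1/2,1]$, and use hazard 1 otherwise. Replacing $2+\zeta$ by $2-\zeta$ leaves the observed law unchanged. Thus Theorems 1 and 2 recover the target law even when the true inverse intensity weights cannot be recovered.

### 2.3 Sharpness and Stability

We next show that neither the path regularity, nor condition (2.3), nor temporal order can simply be removed.

**Theorem 3.** *In each case below, there are two models with the same observed law and different values of $EL_{3/4}$. In one of the two, visits form a Poisson process independent of $L$.*

*(i) For every $\alpha<1$, the paths are $\alpha$-Hölder with a nonrandom constant. The mechanisms have the form $\lambda(t,x\mid h)$ and satisfy Assumption 3 and Assumption 1 with $\rho^1$, hence also with $\rho^\infty$.*

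*(ii) The outcome is binary with at most one jump, and Assumptions 1–3 hold with $\rho^0$, except for (2.3).*

*(iii) The outcome is binary with at most one jump, and Assumptions 1–3 hold with $\rho^1$, except that the integral in (2.1) extends over $[0,1]$.*

Consider the mechanisms of Theorem 2 and paths that are $\alpha$-Hölder with a nonrandom constant, where $0<\alpha\le1$. By Theorems 2 and 3(i), the target law is identifiable over this class **if and only if $\alpha=1$**.

The counterexample hides a sign repeatedly in the path, using secret sharing by linear codes (Massey, 1993). Reading any copy takes many visits. During those visits, the mechanism uses an earlier copy to cancel the evidence.

The proofs of Theorems 1 and 2 use rare subjects with many visits, as in identification at infinity (Chamberlain, 1986). The next result shows that the resulting instability is real with memory and avoidable without it. Write $d^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$ for the squared Hellinger distance, and $P_t$ for the law of $L_t$.

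**Theorem 4.** *(i) Let two models satisfy Assumptions 1 and 3 with $\rho^0$. Suppose that in both, $\log\lambda$ is $M$-Lipschitz in $(t,l)$ and $E\min(1,|L_t-L_s|^2)\le M|t-s|$. If their observed laws are within Hellinger distance $\eta$, then*
$$
\int_0^1d^2(P_t,P'_t)\,dt\le C\eta^{1/2},
$$
*where $C$ depends only on $B$ and $M$.*

*(ii) There are absolute constants $B,M,c>0$ with the following property. Over models with $L_0=0$, 1-Lipschitz paths, and mechanisms as in Theorem 3(i) with constants $B,M$, every estimator of $EL_{3/4}$ from $n$ independent subjects has maximal mean absolute error at least $c(\log\log n)^{-2}$ for all large $n$.*

Part (i) covers finite-state outcomes with bounded switching intensities and diffusions with bounded coefficients. Its proof carries information forward from baseline through close pairs of visits. Using short-time transitions to recover the marginals of a non-Markov process is an idea found in Gyöngy (1986) and Datta and Satten (2001).

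## 3. Discussion

Luo and Geng showed that additional measurements can undo self-censoring. In continuous time, under the regularity conditions above, they can do so even when missingness also depends on the unrecorded past.

The results require an exact baseline measurement, error-free later measurements, and a positive chance of closely spaced visits. They do not cover visits that change the outcome, or hidden common causes of visits and future outcomes. We have not constructed an estimator, and we do not claim that the exponents in Theorem 4 are optimal. Theorem 4(ii) shows that useful uniform precision in the presence of memory needs further structure, so sensitivity analysis retains a role. It remains open whether the exponential moment conditions can be weakened.

## Supplementary Material

Throughout, $P$ is the target law, primes refer to a second model, and $C$ is a constant that may change from line to line.

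### S1. Proof of Lemma 1

Case (i) is immediate. In cases (ii) and (iv), $\rho_t(L,L^\tau)/\varepsilon$ is at most the total variation and the Lipschitz constant, respectively.

Since $\rho^c\le\rho^1$, in case (iii) it suffices to treat one coordinate $Z$ of the martingale, with $Z_0=0$. Put $t_{k+1}=t$ and $b(v)=t_{j+1}-v$ on $[t_j,t_{j+1})$. Integration by parts on each interval gives, for $u<t$,
$$
\int_0^u(Z_v-Z^\tau_v)\,dv=\int_0^ub(v)\,dZ_v-b(u)(Z_u-Z_u^\tau).
$$
Here $0\le b\le\varepsilon$. Both $Z$ and $\varepsilon^{-1}\int b\,dZ$ are continuous martingales with quadratic variation bounded by a fixed constant. Their suprema therefore have uniformly Gaussian tails, which proves (2.2). ∎

### S2. Two Auxiliary Lemmas

For $\tau=(t_1,\dots,t_k)$, write $L_\tau=(L_{t_0},\dots,L_{t_k})$, and let $h_j$ be the history of $L$ at $t_0,\dots,t_j$. For $t\ge t_k$, with $t_{k+1}=t$, define
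$$
\lambda_j=\lambda(t_j,L_{t_j},L\mid h_{j-1}),\qquad
A_{\tau,t}=\sum_{j=0}^k\int_{t_j}^{t_{j+1}}\lambda(v,L_v,L\mid h_j)\,dv,
$$
$$
W_{\tau,t}=\lambda_1\cdots\lambda_k\,e^{-A_{\tau,t}}.
$$
Given $L$, $W_{\tau,t}$ is the density of the event that the visits in $(0,t]$ occur exactly at $\tau$. Hence two models with the same observed law satisfy
$$
E\{W_{\tau,t}\,g(L_\tau)\}=E'\{W'_{\tau,t}\,g(L_\tau)\} \tag{S.1}
$$
for almost every $\tau$, all $t\ge t_k$ and all measurable $g\ge0$. The null set does not depend on $t$, because $W_{\tau,t}$ is bounded and continuous in $t$. The identity also holds for $k=0$. As the weights are positive, the two laws of $L_\tau$ have the same null sets.

A family of random variables $U$, indexed by $m$ and possibly other indices, is *of order $1/m$* if $\sup E\exp(cm|U|)<\infty$ for every $c$. The sum of two such families is again of order $1/m$.

**Lemma S1.** *Suppose Assumptions 1 and 2 hold. Let $k\le m$, and let the gaps of $(t_0,\dots,t_k,t)$ be at most $3/m$. Let $\phi>0$ be a function of $L$, and suppose that $|\log(\phi/\bar\phi)|\le M\rho_t(L,L^\tau)$ for some positive function $\bar\phi$ of $L_\tau$. Put*
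$$
\hat\phi=\frac{E(W_{\tau,t}\,\phi\mid L_\tau)}{E(W_{\tau,t}\mid L_\tau)}.
$$
*Then $\log(\phi/\hat\phi)$ is of order $1/m$, uniformly over these choices.*

*Proof.* By (2.2), $\Xi=m\rho_t(L,L^\tau)$ has uniformly bounded exponential moments of every order. The product $\bar W=\prod_{j=1}^k\lambda(t_j,L_{t_j},L^\tau\mid h_{j-1})$ is a function of $L_\tau$, so we may replace $W_{\tau,t}$ by $Y=W_{\tau,t}/\bar W$ in the definition of $\hat\phi$. By (2.1), $|\log Y|\le B+M\Xi$.

For any nonzero integer $c$, the function $z^{cm}$ is convex on $(0,\infty)$. Jensen's inequality gives
$$
(\hat\phi/\bar\phi)^{cm}\le\frac{E\{Y(\phi/\bar\phi)^{cm}\mid L_\tau\}}{E(Y\mid L_\tau)}
\le E(e^{B+(1+|c|)M\Xi}\mid L_\tau)\,E(e^{B+M\Xi}\mid L_\tau).
$$
The right side has uniformly bounded expectation by the Cauchy–Schwarz inequality. Thus $\log(\hat\phi/\bar\phi)$ is of order $1/m$. So is $\log(\phi/\bar\phi)$, by hypothesis. ∎

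**Lemma S2.** *Let $P,P'$ be two target laws. For each $m$, let $t_j\in((j-1)/m,j/m)$ for $j=1,\dots,m$, and let $U_{m,j},U'_{m,j}$ be functions of the path on $[0,t_j]$. Suppose that:*

*(a) for every $j$ and every bounded function $g$ of $(L_{t_0},\dots,L_{t_j})$,*
$$
E\Big(g\exp\sum_{i\le j}U_{m,i}\Big)=E'\Big(g\exp\sum_{i\le j}U'_{m,i}\Big);
$$

*(b) under $P$, the family $(U_{m,j})_{j\ge2}$ is of order $1/m$, and $E\exp(c|U_{m,1}|)\to1$ for every $c$. The same holds for the primed variables under $P'$.*

*Then $P=P'$.*

*Proof.* Let $\mathcal G_t=\sigma(L_v:v<t)$, with $\mathcal G_0$ trivial, and put $X_{m,t}=\exp\sum_{j\ge1:\,t_j<t}U_{m,j}$. By convexity,
$$
E\exp\Big(c\sum_{j\ge2}|U_{m,j}|\Big)\le\max_{j\ge2}E\exp(cm|U_{m,j}|).
$$
Hence $X_{m,t}$ and $1/X_{m,t}$ are bounded in $L^8(P)$, uniformly in $t$ and large $m$. At most $m(t-s)+2$ grid points lie in $[s,t)$. Using $|e^a-e^b|\le(e^a+e^b)|a-b|$ and the Hölder and Minkowski inequalities, we obtain
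$$
\limsup_m\|X_{m,t}-X_{m,s}\|_{L^4(P)}\le C(t-s),
$$
where $C$ does not depend on $s,t$. The primed variables satisfy the same bounds under $P'$.

Fix $0\le s<t\le1$. Along a subsequence, $X_{m,s}$ and $X_{m,t}$ converge weakly in $L^4(P)$ to limits $X_s$ and $X_t$, and their primed versions converge weakly in $L^4(P')$. The limits are $\mathcal G_s$- and $\mathcal G_t$-measurable, respectively, and
$$
\|X_t-X_s\|_{L^4(P)}\le C(t-s),\qquad \|1/X_s\|_{L^4(P)}\le C. \tag{S.2}
$$
The second bound follows from Mazur's lemma, convexity of $z^{-4}$ and Fatou's lemma. The same bounds hold with primes. Choose versions of $X_s,X'_s$ that are positive and finite everywhere.

Let $g$ be a bounded continuous function of finitely many $L_r$ with $r<t$. Form $g_m$ by moving each $r$ to the first grid point at or after it. For large $m$, (a) gives $E(X_{m,t}g_m)=E'(X'_{m,t}g_m)$. By right-continuity, $g_m\to g$ boundedly and pointwise. Therefore $E(X_tg)=E'(X'_tg)$, and so
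$$
X_t\,dP=X'_t\,dP'\quad\text{on }\mathcal G_t. \tag{S.3}
$$

Let $\nu=P+P'$, and let $p_t\in[0,1]$ be the density of $P$ with respect to $\nu$ on $\mathcal G_t$. Then (S.3) reads $X_tp_t=X'_t(1-p_t)$. For the $\mathcal G_s$-measurable function $q=X'_s/(X_s+X'_s)$, it follows that
$$
p_t-q=\frac{(X_s-X_t)p_t-(X'_s-X'_t)(1-p_t)}{X_s+X'_s}.
$$
By convexity and (S.2),
$$
\int(p_t-q)^2d\nu\le E\Big(\frac{X_t-X_s}{X_s}\Big)^2+E'\Big(\frac{X'_t-X'_s}{X'_s}\Big)^2\le C(t-s)^2.
$$
Since $p_s$ is the orthogonal projection of $p_t$ on $L^2(\mathcal G_s,\nu)$, we conclude that $\int(p_t-p_s)^2d\nu\le C(t-s)^2$. This inequality no longer involves the subsequence and holds for all $s<t$.

The increments of $p$ are orthogonal. Dividing $[0,1]$ into $N$ equal parts gives $\int(p_1-p_0)^2d\nu\le C/N$ for every $N$. Hence $p_1=p_0=1/2$, so $P=P'$ on $\mathcal G_1$. This suffices because paths do not jump at 1. ∎

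### S3. Proofs of Theorems 1 and 2

Take two models in the relevant class with the same observed law. For each $m$, choose a grid as in Lemma S2 such that (S.1) holds for all its subvectors. Almost every grid has this property.

We will find positive functions $r_j$ of $(L_{t_0},\dots,L_{t_j})$ that are the same in both models, and set
$$
U_{m,j}=\log(\lambda_j/r_j)-\int_{t_{j-1}}^{t_j}\lambda(v,L_v,L\mid h_{j-1})\,dv,
$$
with $U'_{m,j}$ defined likewise. By (2.1), these variables depend only on the path up to $t_j$. Condition (a) of Lemma S2 is (S.1) applied to $g/(r_1\cdots r_j)$. The integral is at most $2B/m$, so it remains to check (b) for $\log(\lambda_j/r_j)$.

*Proof of Theorem 1.* For a subvector $\tau$ with last time $t_*$ and history $h_\tau$, put
$$
\kappa_\tau=\lambda(t_*,L_{t_*},L\mid h_\tau),\qquad
\hat\kappa_\tau=\frac{E(W_{\tau,t_*}\kappa_\tau\mid L_\tau)}{E(W_{\tau,t_*}\mid L_\tau)}.
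$$
For bounded $g$, take the right derivative of (S.1) at $t=t_*$. Right-continuity and dominated convergence give $E(W_{\tau,t_*}\kappa_\tau g)=E'(W'_{\tau,t_*}\kappa'_\tau g)$. Together with (S.1), this shows that $\hat\kappa_\tau$ has a version common to both models.

For $j\ge2$, take $\tau=(t_1,\dots,t_{j-2},t_j)$ and $r_j=\hat\kappa_\tau$. By (2.3), $|\log(\lambda_j/\kappa_\tau)|\le2M/m$. The gaps of $\tau$ are at most $3/m$. Lemma S1, with $\phi=\kappa_\tau$ and $\bar\phi=\lambda(t_j,L_{t_j},L^\tau\mid h_\tau)$, then shows that $\log(\lambda_j/r_j)$ is of order $1/m$.

For $j=1$, take the empty subvector, with $t_*=0$. Then $r_1=\hat\kappa_\emptyset=\lambda(0,L_0,L\mid h_0)$, because this quantity is a function of $L_0$ by (2.1). By Assumption 3, $\log(\lambda_1/r_1)$ is bounded and tends to zero pointwise as $m\to\infty$. Thus (b) holds, and $P=P'$.

Now suppose that $\rho=\rho^0$ in both models. Each $\lambda_j$ is then a function of $L_\tau$. Since $P=P'$, (S.1) gives
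$$
\prod_{j=1}^k\frac{\lambda_j}{\lambda'_j}=\frac{E(e^{-A'_{\tau,t_k}}\mid L_\tau)}{E(e^{-A_{\tau,t_k}}\mid L_\tau)}. \tag{S.4}
$$
Let $\Delta(t)$ be the supremum over $k\ge1$ of the essential supremum of $|\log(\lambda_k/\lambda'_k)|$ on $\{t_k\le t\}$, under $d\tau\otimes P$. This function is bounded and nondecreasing. By Fubini's theorem, $|A_{\tau,t_k}-A'_{\tau,t_k}|\le B\int_0^{t_k}\Delta$ almost everywhere.

Dividing (S.4) for $k$ by (S.4) for $k-1$ yields $\Delta(t)\le2B\int_0^t\Delta$. Gronwall's inequality gives $\Delta=0$. Thus the conditional laws of the visit times given $L$ agree, and so do the full laws. ∎

*Proof of Theorem 2.* For $j\ge1$, take $\tau=(t_1,\dots,t_{j-1})$ and
$$
r_j=\frac{E(W_{\tau,t_j}\lambda_j\mid L_\tau)}{E(W_{\tau,t_j}\mid L_\tau)}.
$$
Since $W_{\tau,t_j}\lambda_j=W_{(\tau,t_j),t_j}$, two applications of (S.1) show that $r_j$ is common to both models. Assumption 2 holds by Lemma 1(iv). Lemma S1, with $t=t_j$, $\phi=\lambda_j$ and $\bar\phi=\lambda(t_j,L^\tau\mid h_{j-1})$, shows that $\log(\lambda_j/r_j)$ is of order $1/m$ for all $j\ge1$. This implies (b), so $P=P'$. ∎

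### S4. Proofs of Theorem 3 and Theorem 4(ii)

*A common construction.* Let $\zeta\in\{-1,1\}$ be a function of $L$ that is uniform under $P$. In the first model, visits form an independent Poisson process of rate 1.

Fix $0<\theta\le e^{-3}$ and a right-continuous function $\delta:[0,1]\to[0,1]$. Define a process $\pi$ from the visit times as follows. It starts at $\theta$, grows at rate $\min\{\pi_t,\delta(t)\}$ between visits, and falls by $\min\{\pi_{t-},\delta(t)\}$ at a visit. Then $0\le\pi_t\le\theta e^t<1/2$, and zero is absorbing.

The second model has target law $dP'=(1+\theta\zeta)\,dP$ and hazard
$$
\lambda'=\frac{1+\zeta[\pi-\min\{\pi,\delta(t)\}]}{1+\zeta\pi}\in[1/3,3], \tag{S.5}
$$
where $\pi$ is computed at time $t$ from the visits already made. At a visit, $1+\zeta\pi$ is multiplied by $\lambda'$. Between visits, its logarithmic derivative is $1-\lambda'$. The density of the second full law with respect to the first is therefore
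$$
(1+\theta\zeta)\Big(\prod_{\text{visits}}\lambda'\Big)\exp\int_0^1(1-\lambda')\,dt=1+\zeta\pi_1.
$$
Hence the density between the observed laws is
$$
1+\pi_1E(\zeta\mid H_1). \tag{S.6}
$$

The falls of $\pi$ sum to at most $\theta e-\pi_1$. If $\pi_1>0$, the fall at each visit $T$ equals $\delta(T)$. Consequently,
$$
\sum_{\text{visits }T>0}\delta(T)\ge\theta e\quad\Longrightarrow\quad\pi_1=0. \tag{S.7}
$$
If $\delta$ is 1-Lipschitz, moving the last visit from $s$ to $t$ changes $\pi_t$ by at most $C(t-s)$. Indeed, both values are within $C(t-s)$ of $\max\{\pi_{s-}-\delta(s),0\}$. In that case (S.5) satisfies (2.3) with an absolute constant.

*Proof of Theorem 3(ii) and (iii).* Let $L_t=1\{\zeta=1,\ t\ge1/2\}$, so that the two means at $3/4$ differ by $\theta/2$. For (ii), take $\delta(t)=1\{t\ge1/2\}$ and write $\zeta$ in (S.5) as $2l-1$. For (iii), take $\delta=1$ and write $\zeta$ as $4\int_0^1x_v\,dv-1$. In both cases, truncate these expressions to $[-1,1]$. The stated assumptions then hold.

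A visit after $1/2$ forces $\pi_1=0$. Without such a visit, $E(\zeta\mid H_1)=0$. Thus (S.6) equals 1. ∎

*A code.* Let $N$ be a multiple of 10. The entropy bound for binomial sums gives $\sum_{j\le N/10}\binom Nj<2^{N/2}$. As in the Gilbert–Varshamov argument, choose $N$ columns in $\mathbb F_2^{N/2}$ successively, each different from all sums of fewer than $N/10$ earlier columns. Any $N/10$ columns are then linearly independent. Let $\mathcal C$ be the row space of the resulting matrix.

Since $|\mathcal C|\le2^{N/2}$, the same bound gives a vector $z$ at Hamming distance greater than $N/10$ from $\mathcal C$. Encode $\zeta=1$ by a uniform element of $\mathcal C$, and $\zeta=-1$ by a uniform element of $z+\mathcal C$. This encoding has two properties:

- any $N/10$ coordinates are jointly uniform, whatever the value of $\zeta$;
- encodings of opposite signs differ in more than $N/10$ coordinates.

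*Proof of Theorem 3(i).* Let $I_i=[1/(i+1),1/i)$, $\theta=e^{-3}$ and $\delta(t)=e^{-1/t}$, with $\delta(0)=0$. The function $\delta$ is 1-Lipschitz and lies between $e^{-i-1}$ and $e^{-i}$ on $I_i$.

On $I_1$, let $L$ be $\zeta$ times the symmetric tent of height 1. For $i\ge2$, split $I_i$ into $N_i=10\lceil e^i\rceil$ equal cells. On each cell place a symmetric tent of height $i(i+1)e^{-i}$, with signs given by an encoding of $\zeta$. The encodings are independent given $\zeta$. Set $L_0=L_1=0$.

On a cell of $I_i$, the $\alpha$-Hölder constant is $O(i^{2+2\alpha}e^{-(1-\alpha)i})$, which is bounded in $i$ for every $\alpha<1$. The paths vanish at all cell endpoints, so they are $\alpha$-Hölder on $[0,1]$ with a nonrandom constant.

For $i\ge2$, paths with opposite $\zeta$ are at distance at least $e^{-i}/10$ in $L^1(I_i)$. Let $D_i(x)$ be the $L^1(I_i)$ distance from $x$ to the paths with $\zeta=1$, and put
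$$
\sigma_i(x)=\max\{-1,\ 1-20e^iD_i(x)\}.
$$
Then $\sigma_i(L)=\zeta$, and $\sigma_i$ is $20e^i$-Lipschitz in $L^1(I_i)$.

For $t\in I_i$, replace $\zeta$ in (S.5) by $\sigma_{i+1}(x)$, which depends only on the past. The derivative of the logarithm of (S.5) with respect to $\zeta\in[-1,1]$ is at most $4\delta(t)\le4e^{-i}$ in absolute value. Hence (2.1) holds with $\rho^1$ and constant $80e$. The hazard is right-continuous, including at 0 where it equals 1, so Assumption 3 holds.

If some $I_i$ contains at least $e^{i-1}$ visits, then $\pi_1=0$ by (S.7). Otherwise $I_1$ contains no visit, and fewer than $N_i/10$ cells are seen in every other $I_i$. In that case $E(\zeta\mid H_1)=0$. Thus (S.6) equals 1, whereas $EL_{3/4}=0$ and $E'L_{3/4}=\theta$. ∎

*Proof of Theorem 4(ii).* Let $K=\lceil\log\log n\rceil$ and $a=1/(2K)$. Keep $I_1=[1/2,1)$, and let $I_2,\dots,I_{K+1}$ be consecutive intervals of length $a$ running backward from $1/2$. Use the same encodings, with all tents of slope $\pm1$. The paths are 1-Lipschitz. For $i\ge2$, opposite signs are separated in $L^1(I_i)$ by at least $a^2/(20N_i)\ge a^2e^{-i}/400$.

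Take $\theta=a^2e^{-3}$. Let $\delta$ be continuous, zero on $I_{K+1}$, linear on each block, and equal to $a^2e^{-i}$ at the right endpoint of $I_i$ for $i\le K$. Define $\sigma_i$ with $800e^i/a^2$ in place of $20e^i$. The preceding bounds give (2.1) and Assumption 3 with absolute constants.

For $i<K$, $e^{i-1}$ or more visits in $I_i$ still force $\pi_1=0$. Hence (S.6) equals 1 unless $I_K\cup I_{K+1}$ contains at least $e^K$ visits. That event has Poisson probability at most $1/\lceil e^K\rceil!$. The total variation distance between the two $n$-sample laws is therefore at most $n/\lceil\log n\rceil!$, which tends to zero. The means at $3/4$ differ by $\theta/4$, which is of order $K^{-2}$. Le Cam's two-point bound completes the proof. ∎

### S5. Proof of Theorem 4(i)

We may assume $0<\eta\le1/16$. Put $\varepsilon=\sqrt\eta$ and write the hazard as $\lambda(t,l\mid h)$. On finite measures, $d^2$ is subadditive and decreases under measurable maps. For probability kernels it satisfies the chain rule
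$$
d^2(\mu\otimes K,\mu'\otimes K')=d^2(\mu,\mu')+\int d^2(K,K')\,d\sqrt{\mu\mu'}.
$$

Let $Q_t$ be the law of $(H_t,L_t)$, and let $G_t(dh,dl)=\lambda(t,l\mid h)Q_t(dh,dl)$. Let $K_{s,t}$ be a jointly measurable version of the law of $L_t$ given $(H_s,L_s)$. Define
$$
D(t)=d^2(Q_t,Q'_t),\qquad g(t)=d^2(G_t,G'_t),\qquad
\Gamma(s,t)=\int d^2(K_{s,t},K'_{s,t})\,d\sqrt{Q_sQ'_s}.
$$
It suffices to prove $\int_0^1D\le C\varepsilon$.

*Step 1: observable quantities.* The mean measure of the histories $h\oplus(s,l)$ at visits is $ds\,G_s(dh,dl)$. The hazard at $s$ is a function of $(h,l)$, so a visit at $s$ carries no further information about the path. The subprobability law $J$ of the next record is therefore $dt\,J_{s,t}$, where
$$
J_{s,t}(dl'\mid h,l)=\lambda(t,l'\mid h\oplus(s,l))\,S_{s,t}(h,l,l')\,K_{s,t}(dl'\mid h,l). \tag{S.8}
$$
Here $S_{s,t}\in[e^{-B(t-s)},1]$ is a conditional survival probability.

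Let $\mu_k$ be the subprobability law of the history at the $k$th visit, and let $a_k^2=\int d^2(J,J')\,d\sqrt{\mu_k\mu'_k}$. Applying the chain rule to the successive records, with an absorbing state after the last one, gives $d^2(\mu_0,\mu'_0)+\sum_ka_k^2\le\eta^2$.

Both $J$ and $J'$ have mass at most $1-e^{-B}$. Where $\mu_k\ge\mu'_k$, write the difference of root densities as $(\sqrt{\mu_k}-\sqrt{\mu'_k})\sqrt J+\sqrt{\mu'_k}(\sqrt J-\sqrt{J'})$, and use the symmetric expression elsewhere. This yields
$$
d(\mu_{k+1},\mu'_{k+1})\le(1-e^{-B})^{1/2}d(\mu_k,\mu'_k)+a_k.
$$
Put $\gamma(s,t)=\int d^2(J_{s,t},J'_{s,t})\,d\sqrt{G_sG'_s}$. Taking $\ell^2$ norms in $k$, we obtain
$$
\int_0^1g\le C\eta^2,\qquad\iint_{s<t}\gamma(s,t)\,ds\,dt\le\eta^2. \tag{S.9}
$$

*Step 2: immediate return rates.* Let $\kappa_s(h,l)=\lambda(s,l\mid h\oplus(s,l))$, and put $R(s)=\int(\kappa_s-\kappa'_s)^2\,d(G_s\wedge G'_s)$. For $s\le1-\eta$, let $b_s=\eta^{-1}\int_s^{s+\eta}J_{s,t}(\mathbb R^d)\,dt$.

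By (S.8), Lipschitz continuity in $(t,l)$ and the increment condition, $\int(b_s-\kappa_s)^2dG_s\le C\eta$. The same holds with primes. Also,
$$
(b_s-b'_s)^2\le4B\eta^{-1}\int_s^{s+\eta}d^2(J_{s,t},J'_{s,t})\,dt.
$$
With (S.9), these bounds give
$$
\int_0^{1-\eta}R(s)\,ds\le C\eta. \tag{S.10}
$$

The same argument at baseline shows that the two hazards at time 0 have squared distance at most $C\eta$ in $L^2(\mu_0\wedge\mu'_0)$. If $f,f'$ are bounded below by a positive constant, comparing root densities gives
$$
d^2(\mu,\mu')\le C\Big\{d^2(f\mu,f'\mu')+\int(f-f')^2\,d(\mu\wedge\mu')\Big\}. \tag{S.11}
$$
Apply this to $Q_t$ with $f=\lambda$. Histories with a visit after baseline have mass at most $Bt$. On the other histories, compare each hazard with its value at time 0. We obtain
$$
D(t)\le C\{g(t)+t+\eta\},\qquad\text{so}\qquad\int_0^\varepsilon D\le C\varepsilon^2. \tag{S.12}
$$

*Step 3: transitions.* By (2.3), the factor multiplying $K_{s,t}$ in (S.8) is $\kappa_t(h,l')+O(t-s)$. By (S.11),
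$$
d^2(K_{s,t},K'_{s,t})\le C\Big\{d^2(J_{s,t},J'_{s,t})+(t-s)^2+\int(\kappa_t-\kappa'_t)^2\,d(K_{s,t}\wedge K'_{s,t})\Big\}.
$$
We integrate this using
$$
\sqrt{Q_sQ'_s}\le B\sqrt{G_sG'_s}\le B\{2(G_s\wedge G'_s)+(\sqrt{G_s}-\sqrt{G'_s})^2\}.
$$
The law of $(H_s,L_t)$ is at most $e^BQ_t$, because the conditional probability of no visit in $(s,t]$ is at least $e^{-B}$. Hence the $(h,l')$ marginal of $(G_s\wedge G'_s)\otimes(K_{s,t}\wedge K'_{s,t})$ is at most $C(G_t\wedge G'_t)$. Therefore
$$
\Gamma(s,t)\le C\{\gamma(s,t)+g(s)+(t-s)^2+R(t)\}.
$$
By (S.9) and (S.10),
$$
\iint_{0<t-s<\varepsilon,\ t\le1-\eta}\Gamma(s,t)\,ds\,dt\le C\varepsilon^3. \tag{S.13}
$$

*Step 4: propagation.* Fix $s<t$ and put $u=t-s$. Let $O$ and $I$ be the mean measures of $(H_{T-},L_t)$ and $(H_T,L_t)$ over visits $T\in(s,t]$. Both are images of $dv\,G_v\otimes K_{v,t}$. Thus $d^2(O,O')$ and $d^2(I,I')$ are each at most $\int_s^t\{g(v)+B\Gamma(v,t)\}\,dv$.

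Telescoping over visits gives $Q_t=N-O$, where $N=\operatorname{law}(H_s,L_t)+I$. Given $L$ and the history at any visit before $t$, the probability that the next visit lies in $(s,t]$ is at most $e^{Bu}-1$ times the probability of no further visit by $t$. Hence $O\le(e^{Bu}-1)Q_t$, so $Q_t\ge e^{-Bu}N$ and $O\le BuN$. In terms of densities,
$$
|\sqrt{Q_t}-\sqrt{Q'_t}|=\frac{|Q_t-Q'_t|}{\sqrt{Q_t}+\sqrt{Q'_t}}
\le e^{Bu/2}\big\{|\sqrt N-\sqrt{N'}|+\sqrt{Bu}\,|\sqrt O-\sqrt{O'}|\big\}.
$$
Square this, apply the Cauchy–Schwarz inequality and integrate. The result is
$$
D(t)\le e^{2Bu}\Big[D(s)+\Gamma(s,t)+2\int_s^t\{g(v)+B\Gamma(v,t)\}\,dv\Big].
$$

Put $\tilde D(t)=e^{-2Bt}D(t)$. For $t\in[\varepsilon,1-\eta]$, averaging over $s\in(t-\varepsilon,t)$ gives
$$
\tilde D(t)-\frac1\varepsilon\int_{t-\varepsilon}^t\tilde D\le F(t),\qquad
F(t)=\frac C\varepsilon\int_{t-\varepsilon}^t\Gamma(s,t)\,ds+2\int_{t-\varepsilon}^tg.
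$$
The left side is almost everywhere the derivative of the Lipschitz function
$$
V(t)=\varepsilon^{-1}\int_{t-\varepsilon}^t(s-t+\varepsilon)\tilde D(s)\,ds.
$$
By (S.9), (S.12) and (S.13), $V(t)\le V(\varepsilon)+\int_\varepsilon^{1-\eta}F\le C\varepsilon^2$. Moreover, $V(t)\ge\frac12\int_{t-\varepsilon/2}^t\tilde D$.

Covering $[\varepsilon,1-\eta]$ by at most $2/\varepsilon$ such intervals gives $\int_\varepsilon^{1-\eta}D\le C\varepsilon$. The two remaining intervals are controlled by (S.12) and by $D\le2$. Hence $\int_0^1D\le C\varepsilon=C\eta^{1/2}$. ∎
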